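\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Simpler Proof of Efficient Online Learning under Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuning an algorithm on a stream of problem instances means optimizing discontinuous functions online. The main theorem of Balcan, Dick, and Vitercik says that if these functions are piecewise Lipschitz and \emph{dispersed}, then the exponentially weighted forecaster has low regret. It also says that the forecaster can be implemented efficiently in one dimension, and in any dimension for piecewise concave functions.

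We give a simpler proof of the whole theorem. We treat the learner's ignorance of the current function as a multiplicative error in its weights, of the same kind as the errors of an implementation. One application of Jensen's inequality then covers both the exact forecaster and the approximate one. The regret bound needs neither Hoeffding's lemma nor a Taylor estimate. The implementation needs no algorithm for general log-concave functions and no sampler with a pointwise guarantee. It uses only uniform sampling and volume estimation for convex bodies, and its running time no longer depends on the Lipschitz constant.
\end{abstract}

\section{Introduction}

In data-driven algorithm design, one chooses the parameters of an algorithm from its performance on past inputs~\cite{GR}. For combinatorial algorithms, performance jumps whenever a change of parameters alters a discrete decision, and an adversary who controls the jumps can make online learning impossible. Balcan, Dick, and Vitercik~\cite{BDV} identified a condition that rules this out. They call a sequence of functions dispersed if only a few of them jump within any one small ball. Their main theorem~\cite[Theorem~1]{BDV} bounds the regret and running time of exponential weights under this condition.

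Their proof has three layers. The first bounds the growth of the total weight, using a chord bound and a quadratic bound for the exponential function. The second builds a sampler from the log-concave integration algorithm of Lov\'asz and Vempala~\cite{LV} and the sampler of Bassily, Smith, and Thakurta~\cite{BST}, and controls its error in the max-divergence $D_\infty$. The third transfers the regret bound from the exact forecaster to this sampler.

We observe that the exact forecaster is already an approximate sampler. Its weights are within a small factor of the weights it would use if it could see the current function. It therefore suffices to analyze all weights with this property at once.

\subsection{Our contributions}

Throughout, $\C\subset\R^d$ is a parameter space and $u_1,\dots,u_T:\C\to[0,H]$ are utility functions. All sets and functions are measurable, and $B(\rho,w)$ is the closed Euclidean ball with center $\rho$ and radius $w$. For a learning rate $\lambda$ and $0\le t\le T$, write
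\[
U_t=u_1+\dots+u_t,\qquad W_t=\int_\C e^{\lambda U_t},\qquad \OPT=\max_{\C}U_T .
\]
Thus $U_0=0$ and $W_0=\vol(\C)$.

\paragraph{Online learning}
We show that any weight function within a factor $e^{\epsilon}$ of $e^{\lambda U_t}$ earns at least $\lambda^{-1}\ln(W_t/W_{t-1})-\epsilon H$ on round $t$ (Lemma~\ref{lem:main}). The regret bound follows by summing. The lemma uses only the convexity of the exponential function and holds for every $\lambda>0$.

\paragraph{Computational efficiency}
Since the lemma tolerates multiplicative errors, we may replace a weight $e^{g}$ by $(1+g/m)^m$, which is the volume of an $m$-dimensional cube. A round then consists of choosing a uniform point from a disjoint union of convex bodies and discarding $m$ coordinates. The only external result we use is that one can sample a convex body uniformly and estimate its volume~\cite{DFK,KLS}. This is the constant-density case of the results cited in~\cite{BDV}. Some such result is unavoidable, because the forecaster's first move, made before it has seen any function, is a uniform point of $\C$.

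\paragraph{Dispersion}
As a supplement, we verify dispersion for random discontinuities on the line by a single union bound (Lemma~\ref{lem:disp}), where earlier work used uniform convergence. The main theorem does not depend on this lemma.

\subsection{Related work}

\paragraph{Online optimization under dispersion}
The later proofs that we know of keep the plan of~\cite{BDV}. Balcan, Dick, and Sharma~\cite{BDS} use the same weight estimate and the same sampler for shifting regret. Mirfakhar, Balcan, and Beyhaghi~\cite{MBB} combine the standard regret analysis with fast data structures for axis-parallel pieces. The shortest known route to the regret bound alone quotes Hoeffding's lemma~\cite{CBL}. With that lemma granted, it is about as long as ours and has a better constant. For this part of the theorem, our saving is that the lemma is not needed. The larger saving is in the implementation and its analysis.

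We keep two steps of~\cite{BDV}. One is to choose a piece first and then a point within it. The other is to bound $W_T$ from below by integrating over a ball around the optimum, a volume argument also found in Blum and Kalai~\cite{BK}.

\paragraph{Stability}
Comparing a learner with a version of itself that looks one round ahead is the be-the-leader method of Kalai and Vempala~\cite{KV}. The closest antecedent of Lemma~\ref{lem:main} is the key lemma of Abernethy et al.~\cite{AJLMT}, which makes this comparison multiplicatively. We claim no novelty for that principle. Our point is that here it also absorbs the errors of the implementation.

\paragraph{Sampling}
The approximation of $e^g$ by $(1+g/m)^m$, viewed as a marginal of a convex body, is used in convex geometry by Artstein-Avidan, Klartag, and Milman~\cite{AKM}. Reducing integration to volume in a higher dimension goes back at least to Dyer and Frieze~\cite{DF}. Diakonikolas, Sidiropoulos, and Stewart~\cite{DSS} reduce a log-concave sampling problem to convex bodies in another way, through level sets.

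\paragraph{Verifying dispersion}
Both \cite[Lemma~1]{BDV} and its refinement by Balcan, Dick, and Pegden~\cite{BDP} rest on VC theory and incur an additive term of order at least $\sqrt T$. Lemma~\ref{lem:disp} extends the pairwise collision argument of~\cite{GR,CK} to larger clusters. Its device of anchoring an interval at a sample point is standard for scan statistics~\cite{GNW}.

\section{Dispersion condition}

\begin{defn}[\cite{BDV}]
Suppose each $u_t$ is $L$-Lipschitz on every piece of a partition $\cP_t$ of $\C$. A partition \emph{splits} a set if two or more of its pieces meet that set. The sequence is \emph{$(w,k)$-dispersed} if no ball of radius $w$ is split by more than $k$ of $\cP_1,\dots,\cP_T$. It is \emph{$(w,k)$-dispersed at a maximizer} $\rho^*$ of $U_T$ if this is required only of $B(\rho^*,w)$.
\end{defn}

We use the definition once. Suppose the sequence is $(w,k)$-dispersed at $\rho^*$ and $B(\rho^*,w)\subseteq\C$. When we move from $\rho^*$ to another point of this ball, $u_t$ drops by at most $H$ if $\cP_t$ splits the ball, and by at most $Lw$ otherwise. Hence
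\begin{equation}\label{eq:ball}
U_T(\rho)\ge \OPT-Hk-TLw\qquad\text{for all }\rho\in B(\rho^*,w).
\end{equation}

The next lemma shows that functions on the line with random breakpoints are dispersed. In it, $D_t$ stands for the breakpoints of $u_t$.

\begin{lem}\label{lem:disp}
Let $D_1,\dots,D_T$ be independent lists, each of at most $P$ real random variables with densities bounded by $\kappa$. Variables in the same list may be dependent. Let $w>0$, $\zeta\in(0,1)$, and $k=\lceil 15PT\kappa w+\ln(PT/\zeta)\rceil$. With probability at least $1-\zeta$, no interval of length $2w$ meets more than $k$ of the lists.
\end{lem}

\begin{proof}
If an interval of length $2w$ meets $k+1$ lists, let $\beta$ be the leftmost sample in it. Then $[\beta,\beta+2w]$ meets $k$ lists other than that of $\beta$. Now fix one of the at most $PT$ variables $\beta$ and condition on its list. The other lists meet $[\beta,\beta+2w]$ independently, each with probability at most $2P\kappa w$. Since $2e^2<15$, the failure probability is at most
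\[
PT\binom Tk(2P\kappa w)^k\le PT\left(\frac{2ePT\kappa w}{k}\right)^k\le PTe^{-k}\le\zeta.\qedhere
\]
\end{proof}

\section{Online optimization}

On round $t$, the learner picks $\rho_t\in\C$, earns $u_t(\rho_t)$, and is then shown $u_t$. Its expected regret is $\OPT-\sum_t\E[u_t(\rho_t)]$. The \emph{exponentially weighted forecaster} draws $\rho_t$ from the density $p_t=e^{\lambda U_{t-1}}/W_{t-1}$.

The following is Theorem~1 of~\cite{BDV}, with explicit constants and without the additional running time of $\poly(d,L,1/\eta)$ per round. The computational model is spelled out in Appendix~\ref{app:sampling}.

\begin{thm}\label{thm:main}
Let $u_1,\dots,u_T:\C\to[0,H]$ be piecewise $L$-Lipschitz and $(w,k)$-dispersed at a maximizer $\rho^*$. Assume that $\C$ contains $B(\rho^*,w)$ and lies in a ball of radius $R$. Put $\lambda=\sqrt{d\ln(R/w)/T}/H$.
\begin{enumerate}
\item The expected regret of the exponentially weighted forecaster is at most
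\[
2H\sqrt{Td\ln(R/w)}+Hk+TLw .
\]
\item Let $d=1$. If every $U_t$ has at most $K$ pieces, on each of which $e^{\lambda U_t}$ can be integrated in constant time, then the forecaster runs in time $O(TK)$.
\item Let $d>1$ and $\eta=\zeta=1/\sqrt T$. If every $U_t$ is piecewise concave with at most $K$ convex pieces, then an approximate implementation runs in time $\tilde O(TK\poly(d,1/\eta))$ and satisfies the bound of part~1 with $6$ in place of $2$.
\end{enumerate}
\end{thm}

Both regret bounds come from one lemma. Note that its hypothesis involves $U_t$, which includes the function that the learner has not yet seen.

\begin{lem}\label{lem:main}
Let $\lambda>0$ and $\epsilon\ge0$. Suppose $\rho\in\C$ has density proportional to a function $h$ with
$e^{-\epsilon}e^{\lambda U_t}\le h\le e^{\lambda U_t}$. Then
\[
\E[u_t(\rho)]\ge\frac1\lambda\ln\frac{W_t}{W_{t-1}}-\epsilon H .
\]
\end{lem}

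\begin{proof}
Let $\mu=e^{\lambda U_t}/W_t$ and $a=\int_\C u_t\,\mu\in[0,H]$. Since $\int_\C h\le W_t$, the density of $\rho$ is at least $e^{-\epsilon}\mu$, so $\E[u_t(\rho)]\ge e^{-\epsilon}a\ge a-\epsilon H$. By Jensen's inequality,
\[
\frac{W_{t-1}}{W_t}=\int_\C e^{-\lambda u_t}\mu\ \ge\ e^{-\lambda a},
\qquad\text{that is,}\qquad a\ge\frac1\lambda\ln\frac{W_t}{W_{t-1}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $w=R$, then $\lambda=0$ and every $\rho_t$ is uniform on $\C=B(\rho^*,w)$, so \eqref{eq:ball} gives the claim. Assume $w<R$. Since $0\le u_t\le H$,
\begin{equation}\label{eq:lag}
e^{-\lambda H}e^{\lambda U_t}\le e^{\lambda U_{t-1}}\le e^{\lambda U_t},
\end{equation}
so Lemma~\ref{lem:main} applies to the forecaster with $\epsilon=\lambda H$. Summing over $t$ shows that its expected payoff is at least $\lambda^{-1}\ln(W_T/W_0)-\lambda H^2T$.

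The ratio $W_T/W_0$ is the average of $e^{\lambda U_T}$ over $\C$, and the ball in \eqref{eq:ball} fills at least a $(w/R)^d$ fraction of $\C$. Therefore
\begin{equation}\label{eq:volume}
\frac1\lambda\ln\frac{W_T}{W_0}\ge\OPT-Hk-TLw-\frac{d\ln(R/w)}{\lambda}.
\end{equation}
For our $\lambda$, both $\lambda H^2T$ and $d\ln(R/w)/\lambda$ equal $H\sqrt{Td\ln(R/w)}$.
\end{proof}

Parts 2 and 3 are proved in Appendix~\ref{app:sampling}. For part~3, we place a cube of volume close to $e^{\lambda U_{t-1}(\rho)}$ above each $\rho\in\C$. The cubes above one piece form a convex body. The cubes and the estimated volumes of these bodies each add $\eta$ to the $\epsilon$ of Lemma~\ref{lem:main}, and the same summation finishes the proof.

\section{Conclusion}

The exact and approximate guarantees for online learning under dispersion are two instances of Lemma~\ref{lem:main}. We have not tried to optimize the implementation, and working in a higher dimension raises the degree of the polynomial in its running time. Our sampler is accurate in total variation, which is enough for Theorem~\ref{thm:main}. The separate privacy theorems of~\cite{BDV} use the stronger guarantee of their sampler, and we do not reprove them.

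\appendix

\section{Efficient sampling}\label{app:sampling}

At the start of round $t$, the learner knows the pieces of $U_{t-1}$. For $t=1$, this is a description of $\C$ itself by at most $K$ convex pieces. Pieces of volume zero are discarded.

\subsection{Exact sampling in one dimension}

As in Algorithm~1 of~\cite{BDV}, the pieces are intervals, and constant-time integration means that the antiderivative on a piece can be evaluated and inverted in constant time.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Integrate $e^{\lambda U_{t-1}}$ over each piece and add the results to get $W_{t-1}$. Draw $z$ uniformly from $[0,W_{t-1}]$. Scan the pieces from left to right until the running integral reaches $z$, and invert the antiderivative on that piece to find the point where it does so. This is inverse transform sampling from $p_t$, and it takes time $O(K)$ per round.
\end{proof}

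\subsection{Approximate sampling in higher dimensions}

We work in the usual oracle model. The learner knows the ball of radius $R$ containing $\C$ and can evaluate $U_{t-1}$. Each piece $\C_i$ is given by a membership oracle and a ball $B(a_i,r)\subseteq\C_i$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $K$, $R/w$, and $R/r$. The running time in~\cite[Appendices~B and~C]{BDV} likewise depends polylogarithmically on an inner radius.

\begin{fact}[\cite{DFK,KLS}, with the initial rounding of~\cite{GLS}]\label{fact}
Let $Q\subset\R^n$ be a convex set, given by a membership oracle and balls $B(a,r_0)\subseteq Q\subseteq B(a,r_1)$. Let $\eta,\delta\in(0,1]$. In time $\poly(n,1/\eta,\log(1/\delta),\log(r_1/r_0))$, randomized algorithms can produce
\begin{enumerate}
\item[(a)] a number $\hat V>0$ that satisfies $e^{-\eta}\vol(Q)\le\hat V\le\vol(Q)$ with probability at least $1-\delta$;
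\item[(b)] a point of $Q$ whose law is within total variation distance $\eta$ of uniform.
\end{enumerate}
\end{fact}

The one-sided form of (a) is obtained by rescaling the customary two-sided estimate. Algorithm~\ref{alg} describes one round.

\begin{algorithm}[h]
\caption{Round $t$ of the approximate forecaster}\label{alg}
\begin{algorithmic}[1]
\State Set $g=\lambda U_{t-1}$ and $m=\lfloor(\lambda HT)^2/\eta\rfloor+1$. For each piece $\C_i$ of $U_{t-1}$, define
\[
Q_i=\bigl\{(\rho,y)\in\C_i\times\R^m:\ 0\le y_j\le 1+g(\rho)/m\ \text{ for }j=1,\dots,m\bigr\}.
\]
\State Compute an estimate $\hat V_i$ of each $\vol(Q_i)$ by Fact~\ref{fact}(a), with $\delta=\zeta/K$.
\State Pick $i$ with probability proportional to $\hat V_i$.
\State Draw $(\rho,y)\in Q_i$ by Fact~\ref{fact}(b), and play $\rho_t=\rho$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
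If $R\le2w$, no sampling is needed. The center of the ball containing $\C$ is then within $R-w\le w$ of $\rho^*$, so by \eqref{eq:ball}, always playing it has regret at most $Hk+TLw$. We therefore assume $R>2w$, which gives $d\ln(R/w)>1$, and run Algorithm~\ref{alg}.

\medskip\noindent\emph{Regret.}
First consider an idealized round, in which any estimate $\hat V_i$ that violates the bounds of Fact~\ref{fact}(a) is replaced by $\vol(Q_i)$, and the final draw is exactly uniform. Conditioned on the estimates, the point played has density proportional to
\[
h(\rho)=\frac{\hat V_i}{\vol(Q_i)}\left(1+\frac{g(\rho)}m\right)^m\qquad(\rho\in\C_i).
\]
The first factor lies in $[e^{-\eta},1]$. The second lies in $[e^{g-\eta},e^{g}]$, because $z-z^2\le\ln(1+z)\le z$ for $z\ge0$, and $g^2/m\le\eta$. So $e^{-2\eta}e^g\le h\le e^g$. By \eqref{eq:lag}, Lemma~\ref{lem:main} applies with $\epsilon=\lambda H+2\eta$.

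The actual round can be coupled with the idealized one so that they differ with probability at most $\zeta+\eta$. Hence
\[
\E[u_t(\rho_t)]\ge\frac1\lambda\ln\frac{W_t}{W_{t-1}}-(\lambda H+3\eta+\zeta)H .
\]
Summing over $t$ and applying \eqref{eq:volume} gives the bound of part~1 plus
\[
(3\eta+\zeta)HT=4H\sqrt T\le4H\sqrt{Td\ln(R/w)} .
\]
The idealized density is at least $e^{-2\eta}p_t$, so the law of $\rho_t$ is also within total variation distance $3\eta+\zeta$ of the exact forecaster's.

\medskip\noindent\emph{Running time.}
Choose units so that $R=1$. Each $Q_i$ is convex because $g$ is concave on the convex set $\C_i$. Testing membership in $Q_i$ takes one query to $\C_i$, one evaluation of $g$, and $O(m)$ comparisons. Since $0\le g\le\lambda HT\le m$, we have
\[
\C_i\times[0,1]^m\subseteq Q_i\subseteq\C_i\times[0,2]^m .
\]
So Fact~\ref{fact} applies with $a=(a_i,\frac12,\dots,\frac12)$, $r_0=r/2$, and $r_1=4\sqrt m$. The dimension is $d+m$, where $m\le 1+d\ln(R/w)/\eta^3$. Each round therefore makes at most $K+1$ calls that cost $\tilde O(\poly(d,1/\eta))$ each.
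\end{proof}

\end{document}
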